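\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{One substitution for four algorithms that solve\\ linear systems in a commutative ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Malaschonok's comparison of four exact-division methods for linear systems: Dodgson's, Bareiss's, the method of forward and back-up procedures, and the one-pass method. All their recurrences come from one identity. We prove it by writing a column in a basis and substituting the result into two determinants. The operation counts are then compared row by row.

Provided that no method has to divide by a zero divisor, the one-pass method needs the fewest ring operations for $n\ge3$ equations, and hence the fewest modular operations. In Malaschonok's cost model for classical polynomial arithmetic, the forward and back-up method is the cheapest for large $n$. Dodgson's method takes part only for square systems whose solution lies in the ring.
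\end{abstract}

\section{Introduction}

A linear system can be solved without leaving the ring of its coefficients, if every intermediate result is a minor and every division is exact. Malaschonok [5] compared four such algorithms: Dodgson's [1], Bareiss's [2], the algorithm of forward and back-up procedures [3], and the one-pass algorithm [4]. We number them 1 to 4, and we give a simpler proof that they are correct and that they rank as he found.

Let $\mathbf R$ be a commutative ring with identity in which exact divisions can be carried out. Consider a system $Ax=a$ with extended matrix $A^*=(a_{ij})\in\mathbf R^{n\times m}$, where $2\le n<m$. We keep the notation of [5]:
\begin{itemize}
\item $\delta^k$ is the corner minor of order $k$, and $\delta^0=1$;
\item $\delta^k_{ij}$ is this minor with column $i$ replaced by column $j$;
\item $a^{k+1}_{ij}$ is the minor on rows $1,\dots,k,i$ and columns $1,\dots,k,j$.
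\end{itemize}
When $\delta^n$ is not a zero divisor, the system is equivalent by Cramer's rule to
\[
\delta^nx_i=\delta^n_{im}-\sum_{n<j<m}\delta^n_{ij}x_j,\qquad i=1,\dots,n.
\]
The task is therefore to find $\delta^n$ and the $\delta^n_{ij}$ with $j>n$.

\medskip\noindent\textbf{Theorem} (Malaschonok [5]).
\emph{Suppose that $\delta^1,\dots,\delta^{n-1}$ are not zero divisors. Whenever Algorithm 1 is mentioned, suppose also that the conditions of Section 2 hold, among them $m=n+1$.}
\begin{enumerate}
\item[(a)] \emph{Algorithms 2, 3 and 4 compute $\delta^n$ and the $\delta^n_{ij}$, and Algorithm 1 computes the solution. All divisions are exact.}
\item[(b)] \emph{The numbers of operations are those of Table 1. For multiplications, divisions and additions separately, Algorithm 4 needs no more than Algorithm 3, and Algorithm 3 no more than Algorithm 2. For $n\ge3$, Algorithm 4 also needs no more than Algorithm 1.}
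\item[(c)] \emph{In the cost model of Section 7 for classical polynomial arithmetic, with a fixed exponent $s\ge1$, the costs are given by (10). Algorithm 3 is the cheapest for large $n$. For $m=n+1$ the four costs are asymptotically as $3:(2s+3):2:(2s+1)$.}
\item[(d)] \emph{The ranking in (b) holds for modular computation, if the hypotheses hold in every modular image and conversions are not counted.}
\end{enumerate}

The proof works with a single family of determinants. Let $c_1,\dots,c_m$ be the columns of $A^*$, and let $e_1,\dots,e_n$ be the unit columns. For $0\le k\le n$ put
\[
B_k=(c_1,\dots,c_k,e_{k+1},\dots,e_n),
\]
and let $t^k_{ij}$ be the determinant of $B_k$ with column $i$ replaced by $c_j$. A column $e_p$ in position $p$ can be struck out together with row $p$. Hence $\det B_k=\delta^k$ and
\begin{equation}
t^k_{ij}=\delta^k_{ij}\quad(i\le k),\qquad\qquad t^k_{ij}=a^{k+1}_{ij}\quad(i>k).
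\end{equation}
So the table $t^0$ is the input $A^*$, and the table $t^n$ is the output. The matrices $B_{i-1}$ and $B_i$ differ only in column $i$, so that
\begin{equation}
t^i_{ij}=t^{i-1}_{ij},\qquad \delta^i=t^{i-1}_{ii}.
\end{equation}
In the Appendix we show that, in any commutative ring and for $0\le k<l\le n$,
\begin{equation}
\delta^k\,t^l_{ij}=\delta^l\,t^k_{ij}-\sum_{p=k+1}^{l}t^k_{ip}\,t^l_{pj}
\qquad(i\le k\ \text{ or }\ i>l).
\end{equation}

Call $(t^k_{ij})_{j>k}$ \emph{row $i$ at stage $k$}. Once rows $k+1,\dots,l$ are known at stage $l$, formula (3) carries row $i$ from stage $k$ to stage $l$. We call this a \emph{jump} of length $l-k$, and a jump of length one a \emph{step}. By (2), row $i$ passes from stage $i-1$ to stage $i$ for free, and it supplies $\delta^i$ as it does so. Algorithms 2, 3 and 4 differ in how row $i$ covers the rest of the way:
\begin{center}
\begin{tabular}{l|c|c}
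 & from $0$ to $i-1$ & from $i$ to $n$\\ \hline
2. Bareiss & steps & steps\\
3. Forward and back-up & steps & one jump\\
4. One-pass & one jump & steps
\end{tabular}
\end{center}

\medskip\noindent\textbf{Earlier work.}
In [5] the one-pass recurrence is obtained from a Laplace expansion of determinants of order $2k$, followed by two row expansions. For the other algorithms that paper relies on [1]--[3].

The shortest earlier treatment of all these recurrences that we know is Malaschonok's [6, Section 3]. It proves the cases $i>l$ and $i\le k$ of (3) as two separate identities, so (3) itself is not new. In each case a bordered matrix is multiplied by a matrix containing cofactors, and the determinant of the product is expanded along its last row. The same paper observes that Algorithms 3 and 4 are the extreme cases of one recursion. For an inductive derivation of the Gauss--Jordan entries as quotients of minors, see [9].

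Two of our ingredients are borrowed. Reading the entries as determinants of a basis with one column exchanged is the idea of Edmonds's integer pivoting [7, 8], which concerns single steps. Deriving quadratic relations between minors from Cramer's rule is a classical device; see for example [10, Section I.1].

We apply this device to two bases that differ in a whole block of columns. One substitution then gives both identities of [6], with no bordered matrix, no cofactor expansion and no induction. The comparison in (b) is also simpler than in [5], where each algorithm is counted separately and the resulting cubic polynomials are compared. Here it comes down to the fact that a jump saves more where the rows are longer.

\section{Dodgson's Algorithm}

Let $\hat a^k_{ij}$ be the minor on $k$ consecutive rows ending with $i$ and $k$ consecutive columns ending with $j$, and let $\hat a^0_{ij}=1$. The first part of the algorithm uses, for $k=1,\dots,n-1$ and $i,j>k$, the formula
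\begin{equation}
\hat a^{k-1}_{i-1,j-1}\,\hat a^{k+1}_{ij}
=\hat a^k_{i-1,j-1}\,\hat a^k_{ij}-\hat a^k_{i-1,j}\,\hat a^k_{i,j-1}.
\end{equation}
This is a case of (3) with the rows and columns renumbered; see the Appendix.

The algorithm has three conditions: $m=n+1$, the solution lies in $\mathbf R^n$, and the minors by which it divides are not zero divisors. Cramer's rule gives $x_1=(-1)^{n-1}\hat a^n_{n,n+1}/\hat a^n_{nn}$. (In [5] this unknown is called $x_n$, which does not affect the counts.)

The second part treats systems of orders $h=n-1,\dots,1$ in turn. Each time it drops the last equation, moves the unknown just found to the right-hand side, and finds the next unknown by the same rule. The new right-hand side costs $h$ multiplications and $h$ subtractions. Only the minors containing it have to be recomputed, and this takes $h-k$ uses of (4) for each $k=1,\dots,h-1$. As in the table of [5], the $n$ final quotients $x_i$ are not counted.

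\section{Bareiss's Algorithm}

For $k=1,\dots,n-1$, the forward procedure takes each row $i>k$ from stage $k-1$ to stage $k$. By (1) and (2), formula (3) reads
\begin{equation}
\delta^{k-1}a^{k+1}_{ij}=\delta^ka^k_{ij}-a^k_{ik}a^k_{kj},\qquad i,j>k.
\end{equation}
The only other row it needs is row $k$, which has just reached stage $k-1$ and so stage $k$. At the end every row $i$ is known at stage $i$.

For $k=1,\dots,n-1$, the back-up procedure takes each row $i\le k$ from stage $k$ to stage $k+1$. Now (3) reads
\begin{equation}
\delta^k\delta^{k+1}_{ij}=\delta^{k+1}\delta^k_{ij}-\delta^k_{i,k+1}\delta^{k+1}_{k+1,j},
\qquad i\le k,\ \ j>k+1.
\end{equation}
Row $k+1$ at stage $k+1$ is available from the forward procedure. At the end all rows are at stage $n$.

\section{The Forward and Back-up Algorithm}

The forward procedure is again (5). Then, for $i=n-1,\dots,1$, row $i$ jumps from stage $i$ to stage $n$, where the rows below it have already arrived. Formula (3) reads
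\begin{equation}
\delta^i\delta^n_{ij}=\delta^na^i_{ij}-\sum_{p=i+1}^na^i_{ip}\delta^n_{pj},\qquad j>n.
\end{equation}

\section{The One-pass Algorithm}

Row 1 is given at stage 1. Suppose that rows $1,\dots,k$ are known at stage $k<n$. Row $k+1$ jumps from stage $0$ to stage $k$, and so reaches stage $k+1$. Formula (3) reads
\begin{equation}
\delta^{k+1}_{k+1,j}=\delta^ka_{k+1,j}-\sum_{p=1}^ka_{k+1,p}\delta^k_{pj},\qquad j>k.
\end{equation}
Rows $1,\dots,k$ then step to stage $k+1$ by (6). For $k=1$ the algorithm replaces (6) by the definition $\delta^2_{1j}=a_{1j}a_{22}-a_{2j}a_{12}$, which spares $m-2$ divisions.

Formulas (8) and (6) are the identities (8) and (9) of [5]. In the former we have corrected the misprint $a_{k+1,k+1}$ to $a_{k+1,j}$, in agreement with the appendix of [5].

In (4)--(8) the element sought is a minor, and it is multiplied by an element that is not a zero divisor. Each division is therefore exact and returns that minor. This proves (a).

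\section{Evaluation of the Number of Ring Operations}

We write a count as a triple (multiplications, divisions, additions), with subtractions counted as additions. A jump of length $h$ to stage $l$ computes $m-l$ entries. Each costs $(h+1,1,h)$, except that there is no division when the jump starts at stage $0$.

In Algorithm 2 every row other than row $l$ steps to stage $l$. The number of entries computed, and the number of these that need a division, are therefore
\[
S=(n-1)\sum_{l=1}^n(m-l)=\tfrac12n(n-1)(2m-n-1),\qquad S'=S-(n-1)(m-1).
\]
The count is $(2S,S',S)$. We measure the other algorithms by what they save on it.

Suppose that $h\ge1$ consecutive steps end with a row of $w$ entries. Together they compute $w+(w+1)+\dots+(w+h-1)=hw+\binom h2$ entries, at a cost of $(2,1,1)$ each. Replacing them by one jump saves
\begin{equation}
\Bigl((h-1)w+2\tbinom h2,\ \ (h-1)w+\tbinom h2,\ \ \tbinom h2\Bigr).
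\end{equation}
If they start at stage $0$, the first step has $w+h-1$ divisions fewer and the jump has $w$ fewer. The saving in divisions is then smaller by $h-1$.

Algorithms 3 and 4 each make one jump of every length $h=1,\dots,n-1$. In Algorithm 3 this jump has $w=m-n$. In Algorithm 4 it has $w=m-h$ and starts at stage $0$. So for each $h$, Algorithm 4 saves what Algorithm 3 saves and, in addition,
\[
\bigl((h-1)(n-h),\ \ (h-1)(n-h-1),\ \ 0\bigr).
\]
All these numbers are non-negative, which proves the ranking of Algorithms 2, 3 and 4.

Now let $m=n+1$. The first part of Algorithm 1 has the same count as the forward procedure (5). In the second part, the system of order $h$ costs $(h,0,h)+\binom h2(2,1,1)-(0,h-1,0)$. In Algorithm 2, the last $h$ steps of row $n-h$ cost $\bigl(h+\binom h2\bigr)(2,1,1)$. So Algorithm 1 saves $(h,2h-1,0)$ for each $h$.

To get the totals, sum over $h=1,\dots,n-1$. We use $\sum(h-1)=\binom{n-1}2$ and $\sum\binom h2=\sum(h-1)(n-h)=\binom n3$, and we include the $m-2$ divisions spared in Section 5. Put $T=\binom n3$ and $Q=(m-n)\binom{n-1}2$.

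\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & multiplications & divisions & additions\\ \hline
1 ($m=n+1$) & $2S-\binom n2$ & $S'-(n-1)^2$ & $S$\\ \hline
2 & $2S$ & $S'$ & $S$\\ \hline
3 & $2S-Q-2T$ & $S'-Q-T$ & $S-T$\\ \hline
4 & $2S-Q-3T$ & $S'-Q-T-\binom{n-1}3-(m-2)$ & $S-T$\\ \hline
\end{tabular}

\smallskip
Table 1.
\end{center}

For $m=n+1$, line 1 exceeds line 4 by $\bigl(3T-(n-1),\ 2\binom{n-1}3,\ T\bigr)$. This is non-negative for $n\ge3$, which completes the proof of (b). The restriction is needed, because for $n=2$ Algorithm 1 takes five multiplications and Algorithm 4 takes six.

When expanded, the entries of Table 1 are the polynomials of [5], apart from one misprinted sign there: Dodgson's algorithm takes $(n^3-4n^2+5n-2)/2$ divisions. For $m=n+1$ the leading terms of multiplications and divisions together are $3n^3/2$, $3n^3/2$, $n^3$ and $2n^3/3$.

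\section{Evaluation in Polynomial Rings, Classical Case}

Let the $a_{ij}$ be polynomials of degree $q$ in each of $r$ variables. We use the cost model of [5]. Additions are free. A product of minors of orders $i$ and $j$ costs $\gamma(ij)^s$, and so does a division whose quotient and divisor have these orders. The parameters are
\[
(s,\gamma)=(r,\ q^{2r})\qquad\text{or}\qquad(s,\gamma)=(r+1,\ \lambda^2q^{2r}).
\]
The first pair is for one-word real coefficients, and the second for integer coefficients of $\lambda$ words. In Algorithm 1 the unknowns are priced as minors of order 1, and the new right-hand sides as minors of order 2.

The case $s=0$ is covered by Section 6. Fix $s\ge1$ and put
\[
\sigma=\frac{3\gamma\,n^{2s+3}}{(2s+1)(2s+2)(2s+3)},\qquad
\tau=\frac{3\gamma\,(m-n)\,n^{2s+2}}{(2s+1)(2s+2)},\qquad
\kappa=\frac{4s+2}{3s+6}.
\]
We work up to an error $O(\gamma mn^{2s+1})$, whose constant depends only on $s$.

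In (4), (5) and (6) all minors have order $k+O(1)$, so an entry costs $3\gamma k^{2s}+O(\gamma k^{2s-1})$. For a given $k$, the number of entries is $(n-k)(m-k)$ in (5) and in the first part of Algorithm 1. It is $k(m-k-1)$ in (6), and $\binom{n-k}2$ in the second part of Algorithm 1. An entry of (7) costs $\gamma(n-i+2)(in)^s$, and an entry of (8) costs $\gamma(k+1)k^s$. The new right-hand sides in Algorithm 1 cost $O(\gamma n^2)$ in all.

Write $m-k=(n-k)+(m-n)$ and use the Riemann sum
\[
\sum_{k=1}^{n-1}k^a(n-k)^b=\frac{a!\,b!}{(a+b+1)!}\,n^{a+b+1}+O(n^{a+b}).
\]
Within the stated error this gives:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
part & cost & value\\ \hline
(5); first part of Algorithm 1 & $3\gamma\sum k^{2s}(n-k)(m-k)$ & $2\sigma+\tau$\\
(6) & $3\gamma\sum k^{2s+1}(m-k)$ & $(2s+1)(\sigma+\tau)$\\
(7) & $\gamma(m-n)n^s\sum k^s(n-k)$ & $\kappa\tau$\\
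(8) & $\gamma\sum k^{s+1}(m-k)$ & $O(\gamma mn^{s+2})$\\
second part of Algorithm 1 & $\frac32\gamma\sum k^{2s}(n-k)^2$ & $\sigma$\\ \hline
\end{tabular}
\end{center}
The cost of (8) lies within the error, and so does $\tau$ when $m=n+1$. Adding the parts of each algorithm, we obtain
\begin{equation}
\begin{aligned}
N_1&=3\sigma\quad(m=n+1), & N_2&=(2s+3)\sigma+(2s+2)\tau,\\
N_3&=2\sigma+(1+\kappa)\tau,\qquad & N_4&=(2s+1)(\sigma+\tau).
\end{aligned}
\end{equation}
The error is $O\bigl((\sigma+\tau)/n\bigr)$, and $1+\kappa<7/3<2s+1$. Hence $N_3$ is the smallest as soon as $n$ exceeds a bound that depends only on $s$. This proves (c).

For $m=n+1$ the ratios are $3:(2r+3):2:(2r+1)$ over the reals ($r\ge1$), and $3:(2r+5):2:(2r+3)$ over the integers ($r\ge0$).

\section{Evaluation in Polynomial Rings, Modular Case}

The modular method runs an algorithm on $\mu$ images of the system over finite fields. We assume that the hypotheses of the Theorem hold in each image and, as in [5], we leave out the conversions. The number $\mu$ is governed by the size of the answer and is the same for all four algorithms, so no estimate of it is needed. Every entry of Table 1 is multiplied by $\mu$, and (d) follows from (b).

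Let a modular multiplication take time $M$ and a modular division time $D$, and neglect additions. For $m=n+1$ the leading terms of the four times are $\mu n^3/6$ multiplied by
\[
6M+3D,\qquad 6M+3D,\qquad 4M+2D,\qquad 3M+D.
\]
These are the ratios of [5], where the common factor is printed as $\mu n^3/3$.

\section*{Conclusion}

Algorithms 2, 3 and 4 are three routes through the same tables $t^0,\dots,t^n$. When the price of an operation does not depend on its operands, a jump is best made early, where the rows are long. This is the one-pass algorithm. With classical polynomial arithmetic and large $n$, it is best made late, where the minors are large. This is the algorithm of forward and back-up procedures.

\section*{Appendix: Foundation of the Four Algorithms}

\noindent\textbf{Proof of (3).}
Both sides are polynomials in the $a_{ij}$ with integer coefficients. We may therefore take the $a_{ij}$ to be indeterminates and work in their field of fractions, where $\delta^l\ne0$. (For a domain with non-zero corner minors, as in [5], one can work directly in its field of fractions.)

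Write $c_j$ as a combination of the columns of $B_l$, with coefficients $y_1,\dots,y_n$. Substitute this combination for $c_j$ in the determinants $t^l_{pj}$ and $t^k_{ij}$. A determinant is linear in each column and vanishes when two columns are equal, so
\[
t^l_{pj}=\delta^ly_p\quad(p=1,\dots,n),\qquad\qquad
t^k_{ij}=\delta^ky_i+\sum_{p=k+1}^lt^k_{ip}\,y_p.
\]
For the second equality, note that columns $k+1,\dots,l$ of $B_l$ are $c_{k+1},\dots,c_l$, and these give the sum. Every other column of $B_l$ stands at the same position in $B_k$, so of those only column $i$ contributes. Multiply the second equality by $\delta^l$ and use the first. This is (3). \hfill$\square$

\medskip\noindent\textbf{Proof of (4).}
Reorder $A^*$ so that its first rows are $i-k+1,\dots,i-1,\,i-k,\,i$ and its first columns are $j-k+1,\dots,j-1,\,j-k,\,j$. Write (5) for the entry $(k+1,k+1)$ of the reordered matrix. The result is (4), except that $\hat a^k_{i-1,j}$ and $\hat a^k_{i,j-1}$ each carry the sign $(-1)^{k-1}$. The two signs cancel. \hfill$\square$

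\end{document}
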